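# Continuous Equivariant Learning on Unordered Points with No Extra Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted frame makes an ordinary network equivariant by averaging its predictions over several coordinate systems. For $n$ labeled vectors, Frick and Kenschaft (2026) showed that continuity raises the number of frames from one to order $n$. They left open the optimal number under permutation symmetry. We determine it exactly, in every dimension, for all sufficiently large $n$. If $d=2r+\varepsilon$ with $\varepsilon\in\{0,1\}$, the smallest worst-case support of a continuous $\mathrm{SO}(d)$-equivariant weighted frame on $n$ unordered vectors spanning $\mathbb R^d$ is
$$2^{r+\varepsilon-1}\,r!\,\Big\lfloor\frac{n-2\varepsilon}{r}\Big\rfloor^{r},$$
and for $\mathrm O(d)$ it is twice this. Discontinuous frames need the same number, so continuity costs nothing in the worst case. The construction of Dym et al. (2024) uses order $n^{d-1}$ frames, whereas the optimal exponent is $\lfloor d/2\rfloor$. An explicit construction attains this exponent. In three dimensions we find the optimum for every $n$. More generally, for every compact group acting faithfully and linearly on each point, the optimal exponent is the rank of the group.

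## 1 Introduction

The atoms of one chemical element, like the points of a scanned surface, come in no particular order. A model of such data should respect relabelings as well as rotations. Many standard networks already respect relabelings, and frame averaging can supply the rotations. It evaluates the network, called the backbone, in several input-dependent coordinate systems and averages the results (Puny et al., 2022). Continuously varying weights keep the prediction continuous (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024). To retain the permutation symmetry of the backbone, one chooses frames and weights that ignore the order of the points.

Each frame costs a backbone call, so we ask how few frames suffice. Frick and Kenschaft (2026) proved that the answer for $n$ labeled vectors is linear in $n$. Their frames come from fixed linear combinations of the vectors and therefore depend on the labels. The construction of Dym et al. (2024) ignores labels, but it uses one frame for each ordered $(d-1)$-tuple of vectors. Frick and Kenschaft (2026, Section 8) list the optimal count under permutation symmetry as an open question.

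An unordered input can have symmetries of its own. A regular $n$-gon is unchanged by $n$ rotations, so its frames come in sets of $n$. In four dimensions, two polygons in orthogonal planes can be rotated independently, which forces order $n^2$ frames. Continuity adds a topological obstruction, because the space of inputs has dimension of order $n$. One might expect the two costs to multiply.

Our main result shows that they do not even add (Theorem 1). For large $n$, the optimal number of frames equals the order of the largest symmetry group of an input. For 100 points in $\mathbb R^3$ this number is 196 for $\mathrm{SO}(3)$, compared with 9,900 frames in the construction of Dym et al.

The lower bound is elementary, and the work lies in matching it. We first show that a frame can be extended across a $j$-dimensional family of inputs with symmetry group $H$, provided that $|H|(\lfloor j/2\rfloor+1)$ frames are allowed (Theorem 4). The requirements of different families combine by a maximum. We then prove a sharp inequality between the symmetry of a configuration and its number of symmetric deformations (Theorem 7). It shows that the most symmetric input attains this maximum.

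The extension theorem also applies to other groups, and to points carrying vector or tensor features. There it gives the optimal order $n^{\operatorname{rank}G}$ (Theorem 2). These arguments prove existence. A separate construction gives explicit frames of optimal order for $\mathrm O(d)$ and $\mathrm{SO}(d)$ (Theorem 8).

## 2 Setting and main result

Let $\mathcal U_{d,n}$ be the space of rank-$d$ matrices $A\in\mathbb R^{d\times n}$ modulo permutations of the columns. We call its elements *clouds*. Columns may repeat or vanish.

Write $\mathcal P_{\le k}(M)$ for the probability measures on $M$ supported on at most $k$ points, called atoms, with the weak topology. Let a compact Lie group $G$ act on a space $X$. A *weighted frame with at most $k$ atoms* is a continuous map
$$\mu\colon X\to\mathcal P_{\le k}(G),\qquad \mu_{gx}=g_*\mu_x ,$$
where $G$ acts on itself by left translation. Following Frick and Kenschaft, we write $\mathrm{wfr}_G(X)$ for the least possible $k$.

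For a weighted frame on $\mathcal U_{d,n}$, an output representation $\rho$ and a continuous backbone $f$, the prediction $\int\rho(g)f(g^{-1}A)\,d\mu_A(g)$ is continuous and $G$-equivariant. It also inherits the permutation symmetry of $f$.

The symmetry group $G_A$ consists of the elements of $G$ that permute the columns of $A$. Let $\mathrm{sym}_G(d,n)$ be its largest order over $\mathcal U_{d,n}$. The support of $\mu_A$ is a union of cosets of $G_A$, so
$$\mathrm{wfr}_G(\mathcal U_{d,n})\ge \mathrm{sym}_G(d,n). \tag{1}$$
If continuity is dropped, the right side is the exact optimum: choose one cloud in each orbit and use all group elements that carry it to $A$ (Lin et al., 2024).

**Theorem 1 (Continuity costs no extra frames).** *Let $d=2r+\varepsilon\ge2$ with $\varepsilon\in\{0,1\}$. There is $n_0(d)$ such that, for all $n\ge n_0(d)$,*
$$\mathrm{wfr}_{\mathrm{SO}(d)}(\mathcal U_{d,n})=\mathrm{sym}_{\mathrm{SO}(d)}(d,n)=2^{r+\varepsilon-1}\,r!\,\Big\lfloor\frac{n-2\varepsilon}{r}\Big\rfloor^{r}. \tag{2}$$
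*One can take $n_0(2)=3$ and $n_0(3)=32$. For $d=3$ the first equality holds for every $n\ge3$, with the following values.*

| $n$ | 3 | 4–5 | 6–11 | 12–31 | $\ge32$ |
|---|---|---|---|---|---|
| Frames | 3 | 12 | 24 | 60 | $2n-4$ |

*In all these cases, replacing $\mathrm{SO}(d)$ by $\mathrm O(d)$ doubles both $\mathrm{wfr}$ and $\mathrm{sym}$.*

The clouds that force (2) have mean zero, so (2) also holds for centered configurations of $n$ identical particles. The cost is not confined to symmetric inputs. Atoms persist under small changes of input, so at least this many frames are used on an open set. That set contains clouds without symmetry, where distinct frames present distinct clouds to the backbone.

The exponent $r$ is the rank of $\mathrm{SO}(d)$, the dimension of a maximal torus. The same rule holds for every compact group.

**Theorem 2 (The exponent is the rank).** *Let $G\subseteq\mathrm O(d)$ be a closed subgroup of rank $r\ge1$. Let $X_n$ be the set of matrices in $\mathbb R^{d\times n}$ that are fixed by only finitely many elements of $G$. There is a constant $C$ such that, for all $n\ge d$,*
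$$\lfloor n/d\rfloor^{r}\le \mathrm{wfr}_G(X_n/S_n)\le Cn^{r}.$$

No larger domain admits a finitely supported equivariant frame. For example, Theorem 2 gives linearly many frames for unordered points in $\mathbb R^3$ with any fixed list of tensor features, including coplanar configurations that are not collinear.

Section 5 proves Theorem 1, and Section 6 proves Theorem 2.

## 3 Related work

**Continuous weighted frames.** The rotation frames of Dym et al. (2024) ignore labels and have $n(n-1)\cdots(n-d+2)$ atoms for $\mathrm{SO}(d)$. This gives the upper bound in (2) for $d=2$. Pozdnyakov and Ceriotti (2023) use pairs of neighbors in $\mathbb R^3$, and Siegel et al. (2026) prove approximation rates for rotation frames with a permutation-invariant backbone. The linear lower bounds of Frick and Kenschaft (2026) also apply to unordered inputs. Frames that choose orderings instead of rotations are studied by Dym et al. and in arXiv:2612.29248.

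Dym et al. also consider weak equivariance, which is required only after averaging over stabilizers. Imposed on the quotient $\mathcal U_{d,n}$, that condition suffices for invariant outputs and does not imply (1). We use exact equivariance, which works for all output representations.

**Symmetries of point sets.** Lin et al. (2024) identify minimal frames with cosets of stabilizers, without requiring continuity. Slavov (2026) proves the sharp order $n^{\operatorname{rank}G}$ for setwise stabilizers of spanning sets in the special linear, orthogonal and symplectic groups in characteristic zero. The exponent of $\mathrm{sym}_G$ is therefore known. We need a stronger statement, an exact bound on the product of the symmetry and the dimension of its deformation space.

**Topological tools.** For free actions, weighted support is an analog or distributional sectional category (Knudsen and Weinberger, 2024; Dranishnikov and Jauhari, 2024), as Frick and Kenschaft explain. Our actions are not free, so we use the standard extension of equivariant maps over cells. The spaces $\mathcal P_{\le m}(M)$ are known as barycenter spaces, and Kallel and Karoui (2011) studied their connectivity. Lemma 3 is a form of their estimate for spaces that need not be simply connected. We include a direct proof.

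**Congruence testing.** Closest pairs are a known way to reduce dimension in congruence testing. The idea is attributed to Matoušek; see Brass and Knauer (2002) and Kim and Rote (2016). Section 7 makes this choice continuous, including where vectors merge or vanish.

## 4 Extending a frame one cell at a time

A $G$-CW complex is assembled from cells $G/H\times D^j$. The interior of such a cell is a $j$-dimensional family of orbits with stabilizer $H$. We use two existence theorems for a compact Lie group $G$:

- Every smooth $G$-manifold is a $G$-CW complex (Illman, 1983).
- Every compact invariant semialgebraic subset of an orthogonal representation is a finite $G$-CW complex (Park and Suh, 1998).

**Lemma 3 (Connectivity).** *If $M$ is a connected finite polyhedron and $m\ge1$, then $\mathcal P_{\le m}(M)$ is $(2m-2)$-connected.*

Appendix A.1 gives the proof.

**Theorem 4 (Extension).** *Let $G$ be a connected compact Lie group, $X$ a $G$-CW complex with finite stabilizers, and $Z$ a possibly empty subcomplex. Suppose that every cell $G/H\times D^j$ outside $Z$ satisfies*
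$$|H|\,(\lfloor j/2\rfloor+1)\le k. \tag{3}$$
*Then every weighted frame on $Z$ with at most $k$ atoms extends to one on $X$ with at most $k$ atoms.*

*Proof.* We extend over the cells in order of dimension. An equivariant map from $G/H\times D^j$ to $\mathcal P_{\le k}(G)$ is the same as a map from $D^j$ to the fixed set $\mathcal P_{\le k}(G)^H$.

An $H$-invariant measure is uniform on each coset $Hg$. Pushing forward to $H\backslash G$ therefore gives a homeomorphism
$$\mathcal P_{\le k}(G)^H\cong\mathcal P_{\le m}(H\backslash G),\qquad m=\lfloor k/|H|\rfloor .$$
The space $H\backslash G$ is a closed connected smooth manifold. By (3), $m\ge1$ and $2m-2\ge j-1$. Lemma 3 shows that the map already defined on $\partial D^j$ extends over $D^j$. □

The next lemma handles disconnected groups.

**Lemma 5 (Finite index).** *Let $K\subseteq G$ be a closed subgroup of finite index and $X$ a $G$-space. Then $\mathrm{wfr}_G(X)\le[G:K]\,\mathrm{wfr}_K(X)$.*

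*Proof.* If $\mu$ is a weighted frame for $K$, then $g_*\mu_{g^{-1}x}$ depends only on $x$ and the coset $gK$. Its average over the cosets is a weighted frame for $G$. □

## 5 How many frames do unordered inputs require?

In this section and in Appendix A.2, put
$$q=\lfloor(n-2\varepsilon)/r\rfloor,\qquad w=2^{r+\varepsilon-1}r!,$$
so that the right side of (2) is $wq^r$.

### 5.1 From clouds to measures on the sphere

Applying Theorem 4 directly to clouds would lose a factor of $n$ in odd dimensions. For instance, a regular polygon in $\mathbb R^3$ with $n/2$ further points on its axis has order $n$ symmetries and order $n$ free parameters. We remove these parameters by merging vectors that lie on one ray.

Let $u_1,\dots,u_n$ be the columns of the whitened matrix $(AA^\top)^{-1/2}A$, and set
$$\nu_A=\sum_{u_i\ne0}\|u_i\|^2\,\delta_{u_i/\|u_i\|}.$$
This defines a continuous $\mathrm O(d)$-equivariant map from $\mathcal U_{d,n}$ onto the compact space $Y$ of positive measures $\nu$ on $S^{d-1}$ that have at most $n$ support points and satisfy $\int uu^\top d\nu=I_d$. Every weighted frame on $Y$ pulls back to $\mathcal U_{d,n}$.

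By polynomial interpolation, the moments of degree at most $2n$ separate the points of $Y$. They embed $Y$ equivariantly as a compact semialgebraic subset of a representation. Hence $Y$ is a finite $\mathrm{SO}(d)$-CW complex.

Call a pair $(H,\Omega)$ *admissible* if $H\subset\mathrm{SO}(d)$ is a finite group and $\Omega$ is an $H$-invariant spanning set of at most $n$ nonzero vectors, no two on the same ray. Define
$$j(H,\Omega)=\sum_{Hx\subseteq\Omega}\dim(\mathbb R^d)^{H_x}-\dim\mathrm{End}_H(\mathbb R^d). \tag{4}$$
The sum runs over the orbits in $\Omega$ and equals $\dim\mathrm{Hom}_H(\mathbb R^\Omega,\mathbb R^d)$. If $\mathcal R$ is the kernel of the natural surjection $\mathbb R^\Omega\to\mathbb R^d$, then equivalently
$$j(H,\Omega)=\dim\mathrm{Hom}_H(\mathcal R,\mathbb R^d). \tag{5}$$

**Lemma 6 (Cell dimensions).** *For every cell $\mathrm{SO}(d)/H\times D^j$ of $Y$, there is an admissible pair $(H,\Omega)$ with $j\le j(H,\Omega)$.*

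*Proof.* A measure $\nu\in Y^H$ gives the $H$-invariant spanning set
$$\Omega=\{\nu(\{u\})^{1/2}u: u\in\operatorname{supp}\nu\}.$$
Thus $H$ is finite and $(H,\Omega)$ is admissible. Only finitely many isomorphism types of $H$-sets arise.

Fix one type. Every $\nu\in Y^H$ of this type equals $\nu_A$ for a surjective $A\in\mathrm{Hom}_H(\mathbb R^\Omega,\mathbb R^d)$, padded with zero columns. The invertible elements of $\mathrm{End}_H(\mathbb R^d)$ act freely on these matrices. They preserve the row space, and hence the $\mathrm O(d)$-orbit of $\nu_A$. The semialgebraic map $A\mapsto[\nu_A]\in Y/\mathrm O(d)$ therefore has image of dimension at most $j(H,\Omega)$.

The map $Y/\mathrm{SO}(d)\to Y/\mathrm O(d)$ has finite fibers. So the image of $Y^H$ in $Y/\mathrm{SO}(d)$ has dimension at most the largest of these numbers $j(H,\Omega)$. That image contains an open $j$-cell. □

### 5.2 Symmetry against dimension

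**Theorem 7 (Symmetry–dimension inequality).** *For $d\ge2$ and $n\ge n_0(d)$, every admissible pair satisfies*
$$|H|\,\big(\lfloor j(H,\Omega)/2\rfloor+1\big)\le wq^r. \tag{6}$$

*Proof outline.* Jordan's theorem shows that a pair violating (6) must consist essentially of regular polygons in orthogonal planes. Suppose that $d$ is even and that the $i$-th plane contains $a_i$ polygons with $m_i$ vertices each. Then $|H|\le w\prod m_i$ and $j\le2\sum(a_i-1)$. Since $1+\sum(a_i-1)\le\prod a_i$, the left side of (6) is at most $w\prod a_im_i$, where $\sum a_im_i\le n$. Extra parameters are thus paid for by lost symmetry. Appendix A.2 gives the full proof, including the rounding in $q$ and the additional axis in odd dimensions. □

*Proof of Theorem 1.* Lemma 6 and Theorem 7 verify (3) for every cell of $Y$ with $k=wq^r$. Theorem 4, with $Z$ empty, gives $\mathrm{wfr}_{\mathrm{SO}(d)}(\mathcal U_{d,n})\le wq^r$. Lemma 5 then gives $\mathrm{wfr}_{\mathrm O(d)}(\mathcal U_{d,n})\le2wq^r$.

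For the lower bounds, assume $q\ge3$. Place a regular $q$-gon on the unit circle of each of $r$ mutually orthogonal planes. If $d$ is odd, add the two unit vectors of the remaining axis. Let all other columns be zero.

The polygons can be rotated and reflected independently, the planes can be permuted, and the axis can be reversed. These operations form a group of order $(2q)^r\,r!\,2^\varepsilon=2wq^r$, half of whose elements are rotations. With (1), this proves the equalities for both groups.

Appendix A.2 gives $n_0(2)=3$, and Appendix A.3 treats all $n$ for $d=3$. □

## 6 General compact groups

We now prove Theorem 2. The idea is that a cloud with many symmetries singles out a maximal torus, for which frames can be written down. Theorem 4 handles all other clouds.

By Lemma 5 we may assume that $G$ is connected. Fix a maximal torus $T$ with normalizer $N$. Constants in this section depend only on $G\subseteq\mathrm O(d)$.

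**The lower bound.** Let $m=\lfloor n/d\rfloor$ and $\Lambda=\{t\in T:t^m=1\}$. Choose a basis of $\mathbb R^d$ whose vectors each lie in a $T$-invariant plane or line. Each has a $\Lambda$-orbit of size at most $m$. These orbits, padded with zeros, form a full-rank cloud with at least $|\Lambda|=m^r$ symmetries.

**A frame for the torus.** Choose a basis $z_1,\dots,z_d$ of the complex vector space $\mathrm{Hom}_{\mathbb R}(\mathbb R^d,\mathbb C)$ such that $z_a(tx)=\chi_a(t)z_a(x)$ for characters $\chi_a$ of $T$. Call $\chi_a$ *present* in $A\in X_n$ if $z_a$ is nonzero on some column. There are $r$ independent present characters, since otherwise a circle would fix every column.

Take any independent characters $\chi_{a_1},\dots,\chi_{a_r}$ and any columns $x_{i_1},\dots,x_{i_r}$. Give weight $\prod_l|z_{a_l}(x_{i_l})|^2$ to the uniform measure on
$$\Big\{t\in T:\ \chi_{a_l}(t)=\frac{z_{a_l}(x_{i_l})}{|z_{a_l}(x_{i_l})|}\text{ for all }l\Big\},$$
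omitting terms of weight zero. This set is a fiber of a covering $T\to(S^1)^r$ of bounded degree.

Sum over all choices and normalize. The total weight is positive, and each weight tends to zero where its set becomes undefined. We obtain a weighted frame for $T$ on $X_n/S_n$ with $O(n^r)$ atoms. Lemma 5 turns it into a weighted frame $\eta$ for $N$, again with $O(n^r)$ atoms.

**Large symmetry groups determine a torus.** A finite subgroup of $\mathrm O(d)$ has a normal abelian subgroup of index bounded in terms of $d$ (Jordan, 1878). A finite abelian subgroup of $G$ normalizes a maximal torus (Borel and Serre, 1953). Hence there is an integer $J$ such that every finite $H\subset G$ meets some maximal torus in a subgroup of index at most $J$. That torus contains
$$H^*=\langle h^{J!}:h\in H\rangle .$$

Let $H$ be the symmetry group of a point of $X_n/S_n$. It is finite. Conjugate so that the torus above is $T$, and put $\Lambda=H\cap T$. Every present character takes at most $n$ values on $\Lambda$, because $\Lambda$ permutes the columns.

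Suppose that a root $\beta$ of $G$ is trivial on $H^*$. Then $\beta$ takes at most $J!$ values on $\Lambda$. Complete $\beta$ to $r$ independent characters using present ones. Their common kernel has bounded order, so $|H|\le C_0n^{r-1}$ for a constant $C_0$.

Call $H$ *large* if $|H|>C_0n^{r-1}$. For large $H$ no root is trivial on $H^*$. The identity component $T_H$ of the centralizer of $H^*$ is then a maximal torus. The assignment $H\mapsto T_H$ commutes with conjugation. If $H\subseteq H'$ are both large, then $T_{H'}\subseteq T_H$, so the two tori are equal.

**Extension.** The set $X_n$ is open in $\mathbb R^{d\times n}$. Illman's theorem for $G\times S_n$ makes $X_n/S_n$ a $G$-CW complex whose cells have $j\le dn$. Stabilizers can only grow on the boundary of a cell, so the points with large symmetry group form a subcomplex $Z$. On $Z$ define
$$\mu_A=g_*\eta_{g^{-1}A},\qquad\text{where } gTg^{-1}=T_{G_A}.$$
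The choice of $g$ does not matter because $\eta$ is $N$-equivariant, and $\mu$ is $G$-equivariant. On the closed disk $\{H\}\times D^j$ of a cell, the torus is constantly $T_H$, so one $g$ serves throughout. Thus $\mu$ is continuous.

Every cell outside $Z$ has $|H|(\lfloor j/2\rfloor+1)\le C_0n^{r-1}(dn+1)$. Theorem 4 extends $\mu$ to $X_n/S_n$ with $O(n^r)$ atoms. This proves Theorem 2. □

## 7 An explicit frame of optimal order

Choosing one input vector fixes one axis at the cost of a factor $n$. We fix two axes for the same order of cost.

**Theorem 8 (Explicit frames).** *For $G=\mathrm O(d)$ or $\mathrm{SO}(d)$ and all $n\ge d\ge2$, there is an explicit weighted frame on $\mathcal U_{d,n}$ with at most $2(12\cdot7^dn)^{\lfloor d/2\rfloor}$ atoms. For fixed $d$, it is computed with polynomially many arithmetic operations, comparisons and square roots.*

*Proof.* Let $x_1,\dots,x_n$ be the columns. For $0<t<1$, let $S_t$ be the indexed family of unit vectors $\pm x_i/\|x_i\|$ with $\|x_i\|>t$. Call $t$ a *gap scale* if $S_t$ is nonempty and no two members have distance in $[t,2t]$.

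At a gap scale, having distance less than $t$ is an equivalence relation. Call its classes *clusters*. Let $\Delta_t>2t$ be the least distance between members of different clusters. For distinct clusters $C,C'$ with vector sums $c,c'$, give the Gram–Schmidt orthonormalization of $(c,c')$ the weight
$$\max\{2\Delta_t-\operatorname{dist}(C,C'),\,0\}\;\|c\wedge c'\|.$$
Sum over ordered pairs of clusters and integrate over the gap scales. This defines an equivariant measure $\lambda_A$ on orthonormal pairs that ignores the order of the columns.

*Positivity.* For small $t$, the clusters are the distinct directions. The closest two are not antipodal, because the columns span. So $\lambda_A$ has positive mass.

*Continuity.* Fix $A$. For all but finitely many $t$, the index set of $S_t$, the gap condition and the clusters are constant near $A$. For such $t$ the integrand is continuous at $A$, since a weight vanishes where its pair becomes dependent. The integrand is bounded, so dominated convergence shows that $\lambda_A$ is continuous. We normalize it to a probability measure.

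*Support.* As $t$ decreases through the gap scales, the clustering passes through finitely many stages. Indices are added, old clusters may split but never merge, and $\Delta_t$ does not increase. Call a cluster *new* if it was not a cluster at the preceding stage.

Over all stages, at most $2n$ new clusters contain a newly added index. Every other new cluster comes from a split. A split into $b\ge2$ parts raises the number of clusters by $b-1\ge b/2$, so splits create at most $4n$ clusters in total.

If a pair has positive weight and neither cluster is new, it already had positive weight at the preceding stage. It therefore suffices to count the partners of new clusters. From each partner of $C$, choose a member within $2\Delta_t$ of $C$. These members are $\Delta_t$-separated and lie in a ball of radius $3\Delta_t$, so there are at most $7^d$ of them. Hence $\lambda_A$ has at most $12\cdot7^dn$ atoms.

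*Recursion.* For each atom $(u,v)$, project the columns to $\{u,v\}^\perp$, which they span. Complete $(u,v)$ by the frames of the projected cloud, multiplying the weights. In dimension one, use both unit vectors with equal weight, and in dimension zero stop.

By induction and equivariance, the frame of the projected cloud depends continuously on $(A,u,v)$. The result is therefore a weighted frame for $\mathrm O(d)$ with the stated support. For $\mathrm{SO}(d)$, reverse the last axis of each negatively oriented frame. Each integrand is piecewise constant in $t$ with $O(n^2)$ breakpoints, which gives the operation count. □

## 8 Conclusions and open questions

On labeled inputs, topology determines the number of frames. On large unordered inputs, that cost fits entirely within the number already forced by symmetry. This gives the exact optimum for $\mathrm{SO}(d)$ and $\mathrm O(d)$ in every dimension and answers the question of Frick and Kenschaft (2026). For a general compact group, the optimal exponent is the rank.

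For $d\ge4$ we have not estimated $n_0(d)$, and we do not know whether equality holds in (1) for every $n$. The frames attaining (2) are obtained nonconstructively, and our explicit frames match only their order. It remains open whether the exact count can be attained by efficiently computable frames, or by frames that preserve smoothness.

## A Theory details and proofs

### A.1 Connectivity of spaces of measures

We prove Lemma 3. The case $m=1$ is the hypothesis, so let $m\ge2$ and $\mathcal B=\mathcal P_{\le m}(M)$. Moments embed $\mathcal B$ as a compact semialgebraic set, so it is a finite polyhedron. By the Hurewicz theorem, it suffices to show that $\mathcal B$ is simply connected and that its reduced cohomology over every field vanishes through degree $2m-2$.

**The fundamental group.** The $m$-fold join $M^{*m}$ is simply connected. The quotient map $\phi\colon M^{*m}\to\mathcal B$, given by $\sum t_ix_i\mapsto\sum t_i\delta_{x_i}$, therefore lifts to a map $\tilde\phi$ into the universal cover of $\mathcal B$. The group $S_m$ permutes the factors of the join, preserves $\phi$ and has a fixed point. By uniqueness of lifts it preserves $\tilde\phi$.

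Within a fiber of $\phi$, we can move weight between factors carrying the same point until each atom occupies only one factor. Any two such representations differ by a permutation. Hence $\tilde\phi$ is constant on fibers and descends to a section of the universal cover. So $\mathcal B$ is simply connected.

**Cohomology.** The construction $\mathcal P_{\le m}$ preserves homotopy equivalences. After collapsing a spanning tree, we may assume that $M$ is a finite CW complex with a single vertex $*$. We use Čech cohomology.

The measures with at most $m-1$ atoms away from $*$ form a closed set, which contracts linearly to $\delta_*$. Its complement $U$ consists of the measures with exactly $m$ atoms, none at $*$. Thus $\tilde H^i(\mathcal B)\cong H^i_c(U)$.

We divide $U$ into cells in the manner of Fox and Neuwirth (1962). First record how many atoms lie in each open cell $\mathbb R^e$ of $M$, where $e\ge1$. Then order the $k$ atoms in such a cell lexicographically, and record the first coordinate in which each consecutive pair differs.

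With these records fixed, the $k$ positions range over a relatively open convex set of dimension $k_1+\dots+k_e$. Here $k_i$ is the number of distinct projections to the first $i$ coordinates, so the dimension is at least $k_e=k$. The weights range over an open $(m-1)$-simplex. Each piece of $U$ is therefore a Euclidean space of dimension at least $2m-1$.

In a limit within $U$, the records change only if an atom enters a lower-dimensional cell of $M$ or some $k_i$ drops. The pieces can thus be added one at a time to give a finite filtration of $U$ by closed sets. The long exact sequences for compact supports yield $H_c^i(U)=0$ for $i\le2m-2$. □

### A.2 The symmetry–dimension inequality

We prove Theorem 7. Write $j=j(H,\Omega)$ and $b=\lfloor j/2\rfloor+1$.

If $d=2$, then $H$ acts freely on $\Omega$, say with $a$ orbits, and $\dim\mathrm{End}_H(\mathbb R^2)\ge2$. So $j\le2a-2$ and $|H|b\le n$ for every $n$.

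Let $d\ge3$, and suppose that $|H|b>wq^r$ along a sequence of admissible pairs with $n\to\infty$. We pass to subsequences freely. Constants $c>0$ and implied constants do not depend on $n$.

**Step 1: Reduction to orthogonal planes.** By Jordan's theorem, $H$ has a normal abelian subgroup of bounded index. Let $\Lambda$ be the group of squares in that subgroup, where it has index at most $2^d$. Then $\Lambda$ is normal of bounded index in $H$, and there is an orthogonal decomposition
$$\mathbb R^d=P_1\oplus\dots\oplus P_r\oplus L,\qquad\dim P_i=2,\quad\dim L=\varepsilon,$$
such that $\Lambda$ rotates each $P_i$ and fixes $L$ pointwise.

Let $m_i$ be the order of the image of $\Lambda$ in $\mathrm{SO}(P_i)$, numbered so that $m_1\le\dots\le m_r$. Since $\Omega$ spans, $m_r\le n$.

Every vector outside $L$ has a $\Lambda$-orbit of size at least $m_1$, and $\Omega$ has at most two vectors in $L$. By (4), $b=O(n/m_1)$. Therefore
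$$cn^r\le|H|b\le O(1)\cdot n\,m_2\cdots m_r\,\frac{|\Lambda|}{m_1\cdots m_r}.$$
The last fraction is at most one. It follows that $m_i\ge cn$ for $i\ge2$, and that $\Lambda$ has bounded index in the product of its $r$ images. In particular, the subgroup $\Lambda_i\subseteq\Lambda$ that acts trivially on $P_i^\perp$ has order at least $cm_i$.

Call $P_i$ *large* if $m_i\to\infty$. All planes except possibly $P_1$ are large. Two facts hold for large $n$:

- No vector of $\Omega$ has nonzero components in two large planes $P_i$ and $P_l$. Its orbit would have at least $|\Lambda_i||\Lambda_l|>n$ elements.
- The group $H$ permutes the large planes. Each is an isotypic component of $\Lambda$, because $\Lambda_i$ acts irreducibly on $P_i$ and trivially on $P_i^\perp$. Since $H$ normalizes $\Lambda$, it permutes the isotypic components and preserves the orders of the images of $\Lambda$ on them.

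For a large plane $P_i$, let $\Omega_i$ be the set of vectors of $\Omega$ with a nonzero component in $P_i$, and put $n_i=|\Omega_i|$.

**Step 2: The case of bounded $m_1$.** The group $H$ preserves $V=P_1\oplus L$. Its image $F$ in $\mathrm O(V)$ has bounded order. Let $H_0$ be the kernel of $H\to F$, and put $n_1=|\Omega\cap V|$, so that $\sum_{i=1}^rn_i\le n$.

The vectors outside $V$ form $O(1)$ orbits. The stabilizer of $x\in V$ contains $\Lambda_2,\dots,\Lambda_r$, so its fixed space is $V^{F_x}$. Thus (4) gives
$$|F|\,j\le\sum_{x\in\Omega\cap V}|F_x|\dim V^{F_x}+O(1).$$
Only $O(1)$ vectors have $\dim V^{F_x}=1$, because $F$ has boundedly many subgroups and each line contains at most two vectors of $\Omega$. For every other vector there are two possibilities. Either $F_x$ is trivial and the summand is $2+\varepsilon$, or $\dim V=3$, the group $F_x$ is generated by a reflection, and the summand is $4$.

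If $d=3$, then $F=H$ contains no reflection. Hence $|H|b\le3n/2+O(1)<2n-4$, a contradiction.

If $r\ge2$, we obtain $|F|b\le2^\varepsilon n_1+O(1)$. The group $H_0\subset\mathrm{SO}(V^\perp)$ permutes $P_2,\dots,P_r$. Its subgroup that rotates each of these planes has index at most $2^{r-2}(r-1)!$ and order at most $n_2\cdots n_r$. Hence
$$|H|b\le2^{r+\varepsilon-2}(r-1)!\,n_1\cdots n_r+O(n^{r-1})\le\Big(\frac1{2r}+o(1)\Big)wq^r,$$
again a contradiction.

**Step 3: All planes are large.** Let $T=\prod_i\mathrm{SO}(P_i)$, and let $N\subset\mathrm{SO}(d)$ be the group of rotations that permute the planes. Then $H\subset N$. The group $W=N/T$ has order $w$ and acts transitively on the planes.

Enlarge $\Lambda$ to $H\cap T$ and redefine the $m_i$ accordingly. Each $\Omega_i$ lies in $P_i\oplus L$ and consists of $a_i\ge1$ orbits of $\Lambda$, each of size $m_i$. We use the following notation:

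- $\kappa$ is the index in $W$ of the image $W_H$ of $H$;
- $\tau$ is the number of $H$-orbits of planes;
- $\alpha=\sum_i(a_i-1)$;
- $B=\kappa\prod_ia_i$, so that $B\ge\kappa(\alpha+1)$.

Each $W_H$-orbit of planes has at least $r/\kappa$ members, with equality exactly when $W_H$ contains the $W$-stabilizer of a member. Hence $\tau\le\kappa$. If $\tau=\kappa$, then $W_H$ contains the stabilizer of every plane.

Since $|H|\le(w/\kappa)\prod m_i$ and $n_i=a_im_i$, we have
$$|H|b\le w\,n_1\cdots n_r\cdot\frac bB,\qquad n_1\cdots n_r\le(n/r)^r=(1+o(1))q^r.$$
Either of the following conditions therefore gives a contradiction:

(i) $b\le\frac78B$.

(ii) $b\le B$, $\tau=1$ and $|\Omega\cap L|=2\varepsilon$. In this case the $n_i$ are equal, and so each is at most $q$.

To verify one of them, put $P=\bigoplus P_i$ and split (5) according to $\mathbb R^d=P\oplus L$. The $\Lambda$-stabilizer of a vector of $\Omega_i$ has fixed space exactly $P_i\oplus L$. Consequently,
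$$\dim\mathrm{Hom}_H(\mathcal R,P)\le\dim\mathrm{Hom}_\Lambda(\mathcal R,P)=2\sum_ia_i-2r=2\alpha. \tag{7}$$
If $d$ is even, this gives $b\le\alpha+1\le B/\kappa$. Then (i) holds if $\kappa\ge2$, and (ii) holds if $\kappa=1$.

**Step 4: The axis in odd dimensions.** Let $p\le2$ be the number of $H$-orbits in $\Omega\cap L$. In total $\Omega$ has at most $\alpha+\tau+p$ orbits, so $\dim\mathrm{Hom}_H(\mathcal R,L)\le\alpha+\tau+p-1$. Together with (7), this gives
$$b\le\frac{3\alpha+\tau+p+1}2. \tag{8}$$
There are three cases.

*Case 1: $H$ fixes $L$ pointwise.* The elements of $W$ that fix $L$ pointwise form a subgroup of index two, which is still transitive on the planes. So $\kappa\ge2\tau$, and (8) gives
$$\frac bB\le\frac3{4\tau}+\frac1{4(\alpha+1)}.$$
This proves (i) unless $\tau=1$ and $\alpha=0$. In that remaining situation, $p\le1$ gives $b=1\le B/2$, which is (i). If instead $p=2$, then $b\le2\le B$, which gives (ii).

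*Case 2: $H$ reverses $L$ and $\tau<\kappa$.* Now $p\le1$ and $\kappa\ge2$. By (8),
$$\frac bB\le\frac{3\alpha+\kappa+1}{2\kappa\alpha+2\kappa}\le\frac34,$$
so (i) holds.

*Case 3: $H$ reverses $L$ and $\tau=\kappa$.* Again $p\le1$. Since $W_H$ contains the stabilizer of $P_i$, some element of $H$ reflects $P_i$ and reverses $L$. Together with $\Lambda$, it generates a group that acts on $P_i\oplus L$ as the dihedral rotation group of order $2m_i$.

An orbit of this group in $\Omega_i$ has either $2m_i$ vectors, with stabilizers fixing a three-dimensional space, or $m_i$ vectors, with stabilizers fixing a line. The $H$-orbits that meet $\Omega_i$ therefore contribute at most $\lfloor3a_i/2\rfloor$ to the sum in (4). Also $\dim\mathrm{End}_H(\mathbb R^d)\ge\tau+1$.

Summing over one plane from each $H$-orbit, and using $\lfloor3a/2\rfloor-1\le2(a-1)$ for integers $a\ge1$, we get
$$j\le\sum_i\big(\lfloor3a_i/2\rfloor-1\big)+p-1\le2\alpha. \tag{9}$$
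Thus $b\le B/\kappa$. If $\kappa\ge2$, then (i) holds. If $\kappa=1$ and $p=1$, then $\Omega$ contains two vectors of $L$, and (ii) holds. If $\kappa=1$ and $p=0$, the first inequality in (9) gives $j\le3a_1/2-2$. Then $b\le3a_1/4\le3B/4$, and (i) holds.

Every case gives a contradiction, which proves Theorem 7. □

### A.3 Three dimensions

The finite subgroups of $\mathrm{SO}(3)$ are cyclic, dihedral, tetrahedral, octahedral or icosahedral. Consider one that preserves a spanning cloud of $n$ vectors.

- A cyclic group has order at most $n$.
- A dihedral group of order $2m$ needs either a free orbit, so that $2m\le n$, or both an equatorial and a polar orbit, so that $2m\le2n-4$.
- The three remaining groups have orders $12$, $24$ and $60$, and need at least $4$, $6$ and $12$ vectors.

Hence $s=\mathrm{sym}_{\mathrm{SO}(3)}(3,n)$ is at most the value in the table of Theorem 1. The values are attained by an orthonormal basis, the regular tetrahedron, octahedron and icosahedron, and the bipyramid over a regular $(n-2)$-gon, padded with zeros. Each of these has a mirror symmetry. By (1) and Lemma 5, it remains to construct an $\mathrm{SO}(3)$ frame on $Y$ with at most $s$ atoms.

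**Octahedral and icosahedral stabilizers.** These groups are maximal among finite subgroups and equal their own normalizers. The points of $Y$ with such stabilizers thus form a subcomplex $Z$. Fix one group $H_0$ of each type. To a point with stabilizer $gH_0g^{-1}$, assign the uniform measure on $gH_0$. This assignment is well defined, equivariant and constant on the closed disk of each cell. It is therefore a weighted frame on $Z$ with at most $s$ atoms.

**The other stabilizers.** By Theorem 4 and Lemma 6, it suffices to prove $|H|b\le s$ for the remaining admissible pairs, with $j$ and $b$ as in Appendix A.2. If $j\le1$, then $|H|b=|H|\le s$.

Assume $j\ge2$. By (5) we have $n\ge4$, and so $s\ge\max\{12,2n-4\}\ge3n/2$. Let $a$ be the number of free orbits in $\Omega$. We use $b\le(j+2)/2$.

*Cyclic of order $m$.* Let $p\le2$ be the number of vectors on the axis, with $p=0$ if $m=1$. Then $n\ge am+p$, $a\ge1$ and $j\le3a+p-3$. So $|H|b\le m(3a+p-1)/2$. This is at most $3n/2$ if $p\le1$, and at most $2am\le2n-4$ if $p=2$.

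*Dihedral of order $2m$.* Let $p\le1$ be the number of polar orbits and $e$ the number of equatorial orbits of size $m$. Then $n\ge2am+em+2p$, $a+e\ge1$ and $j\le3a+e+p-2$. So $|H|b\le m(3a+e+p)$. This is at most $3n/2$ if $p=0$, and at most $m(4a+2e)\le2n-4$ if $p=1$.

*Tetrahedral.* Let $e$ be the number of nonfree orbits, each of which has at least four vectors. Then $j=3a+e-1$ and $n\ge4(j+1)\ge12$. Hence
$$|H|b\le6(j+2)\le\tfrac32n+6\le\max\{60,\,2n-4\}=s.$$

This completes the proof of Theorem 1. □
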